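# Empirical likelihood without Donsker classes

Claude

*Autonomous unpublished manuscript*

We study empirical likelihood regions for a vector-valued functional of i.i.d. data, with no Donsker or entropy condition. The functional is assumed to be a sum of two terms. The first is uniformly differentiable in a weighted total variation norm near the true law, with a non-degenerate gradient. The second is negligible on convex sets that contain the empirical measure with high probability. Hadamard differentiable functionals over Donsker classes, with a non-degenerate square-integrable gradient, are a special case. We show that the convex hull of the region has asymptotically a non-central $\chi^2$ coverage probability. The same holds for the region itself if the second term is continuous in the weights. The nominal level is attained if and only if the asymptotic bias of the plug-in estimator is $o(n^{-1/2})$. This is automatic when the modulus of differentiability is $o(\sqrt t)$, and that threshold is sharp. Applications include nested expectations with bounded measurable kernels and entropic transport plans with bounded measurable costs.

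*Keywords:* Donsker class; Efron–Stein inequality; empirical likelihood; Hadamard differentiability; total variation; Wilks's theorem

## 1. Introduction

An empirical likelihood region (Owen 1988, 1990) is the image, under the functional of interest, of a small divergence ball around the empirical measure. Bertail (2006, Theorem 2.1) studied its coverage for functionals that are Hadamard differentiable over a Donsker class, assuming a square-integrable envelope and a uniform entropy bound. Bertail *et al.* (2014) extended this to other divergences. Duchi *et al.* (2021) treated real-valued functionals over Donsker classes with a square-integrable envelope, as well as some dependent sequences. Namkoong (2026) obtained limit laws for directionally differentiable functions of a finite-dimensional mean. In these results, the empirical quantities satisfy a central limit theorem in the norm for which the functional is differentiable.

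Other approaches start from an estimating function or an estimated influence function (Hjort *et al.* 2009; Bravo *et al.* 2020), assume an expansion that is uniform over the ball (He and Lam 2021), or use the special form of $U$-statistics (Wood *et al.* 1996; Jing *et al.* 2008).

We show that the central limit theorem in norm can be dispensed with. The class of functions may consist of *all* measurable functions below a square-integrable envelope, provided that differentiability is uniform near the true law. The norm is then a weighted total variation, in which the empirical measure does not even converge when the true law has no atoms. We also allow a remainder, which need not be smooth and which is negligible on convex sets of high probability. The resulting theorem contains the first-order part of Bertail's theorem, with a necessary correction explained in Remark 2.1. Under these hypotheses, and for a non-degenerate gradient, it gives the asymptotic coverage and a necessary and sufficient condition for this to be the nominal level. We do not treat dependent data or Bartlett correction.

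Several tools have precedents. The interpolation between the true and empirical measures comes from mean-field theory (Chassagneux *et al.* 2022; Jourdain and Tse 2021). Jourdain and Tse use it to prove a central limit theorem for plug-in estimators whose gradient is Hölder in total variation with exponent above $1/2$, and is also continuous in a weak topology. We need no weak continuity, and we allow any modulus. Linearizing around a deterministic centring by the Efron–Stein inequality follows del Barrio and Loubes (2019). Lemma 2.3 is related to results on convex hulls of random vertices of the cube (Giannopoulos and Hartzoulaki 2002).

Section 2 gives the main theorem. Section 3 shows that its smoothness threshold is sharp and gives a version that is uniform in the underlying law. Section 4 contains examples, including a smooth functional that is not Hadamard differentiable over any Donsker class. The lemmas are proved in Section 5.

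## 2. Empirical likelihood for functionals differentiable in total variation

### 2.1. Confidence regions for a functional parameter

Let $X_1,X_2,\ldots$ be i.i.d. with law $P$ on a measurable space $\mathcal X$ whose points are measurable. Let $P_n$ be the empirical measure, and write $Qf=\int f\,dQ$. Let $\mathcal Q$ be the convex hull of $P$ and the Dirac masses. We consider a functional $T:\mathcal Q\to\mathbb R^q$ and the parameter $\theta=T(P)$.

A *weight vector* is a vector $w\in[0,\infty)^n$ with $\sum w_i=n$. It defines the measure $Q_w=n^{-1}\sum w_i\delta_{X_i}$. Fix a convex function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(1)=0$ and $\varphi(1+x)=x^2+o(x^2)$ as $x\to0$. For $c>0$, put

$$
\mathcal W_n(c)=\Big\{w:\sum_{i=1}^n\varphi(w_i)\le c\Big\},\qquad 
\mathfrak R_n(c)=\{T(Q_w):w\in\mathcal W_n(c)\},
$$

$$
\Lambda_n=\inf\Big\{\sum_{i=1}^n\varphi(w_i):T(Q_w)=\theta\Big\}.
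$$

Empirical likelihood corresponds to $\varphi(x)=2(x-1-\log x)$. With $c=\chi^2_{1-\alpha}(q)$, the set $\mathfrak R_n(c)$ is then the region $\mathfrak R^T_{n,1-\alpha}$ of Bertail (2006). We also use the Euclidean ball of weight vectors

$$
\mathcal E_n(r)=\Big\{w:\sum_{i=1}^n(w_i-1)^2\le r^2\Big\}.
$$

Convergence in probability is understood in outer probability $\Pr^*$. A limit statement about the probability of a non-measurable event applies to both its inner and its outer probability. A functional is *continuous in the weights* if, for all $x_1,\ldots,x_n$, its value at $\sum p_i\delta_{x_i}$ is continuous in $p$ on the open simplex.

The first lemma describes the action of the ball on a mean. It is essentially the classical linear theory.

**Lemma 2.1.** *Let $\zeta:\mathcal X\to\mathbb R^q$ satisfy $P\zeta=0$ and $P\zeta\zeta'=I_q$, and fix $c>0$.*

(a) *There is an $r$, depending only on $c$ and $\varphi$, such that $\mathcal W_n(c)\subset\mathcal E_n(r)$ for all $n$.*

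(b) *We have $\sup_{w\in\mathcal W_n(c)}|\sqrt n(Q_w-P_n)\zeta|\le\sqrt c+o_P(1)$.*

(c) *Put $w_i(v)=1+n^{-1/2}v'(\zeta(X_i)-P_n\zeta)$. Uniformly over $v$ in a bounded set,*

$$
\max_i|w_i(v)-1|=o_P(1),\quad \sum_i\varphi(w_i(v))=|v|^2+o_P(1),\quad \sqrt n(Q_{w(v)}-P_n)\zeta=v+o_P(1).
$$

### 2.2. Asymptotic coverage

Let $H\ge1$ be measurable with $PH^2<\infty$, and put

$$
\|\mu\|_H=\int H\,d|\mu|=\sup_{|f|\le H}|\mu f|.
$$

This is the norm associated with the largest class having envelope $H$. If $P$ has no atoms, then $\|P_n-P\|_H\ge2$ for every $n$.

Neighbourhoods of $P$ must therefore be defined in a weaker sense. Let $\mathcal G$ be a countable class of measurable functions, containing $H$ and bounded in absolute value by $H$. We assume that

$$
d(Q)=\sup_{f\in\mathcal G}|Qf-Pf|
$$

satisfies $d(P_n)\to0$ almost surely. The choice $\mathcal G=\{H\}$ is always allowed. The class $\mathcal G$ serves only to localize the following hypothesis, and no rate of convergence is required.

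**A₁** There is a $\delta>0$ such that every $Q\in\mathcal Q$ with $d(Q)\le\delta$ has a gradient $g_Q:\mathcal X\to\mathbb R^q$, with $|g_Q|\le H$ and $Pg_Q=0$, for which

$$
\omega(t)=\sup\left\{\frac{|S(Q')-S(Q)-(Q'-Q)g_Q|}{\|Q'-Q\|_H}:\ Q,Q'\in\mathcal Q,\ d(Q)\le\delta,\ 0<\|Q'-Q\|_H\le t\right\}
$$

tends to 0 as $t\to0$. Moreover, $S(Q)$ and $g_Q(x)$ are measurable functions of $x$ and of the atoms and weights of $Q$.

We call $\omega$ the modulus of differentiability of $S$, and write $\psi=g_P$. For instance, a second-order gradient bounded by a multiple of $H(x)H(y)$ near $P$ gives $\omega(t)=O(t)$.

The second hypothesis concerns a remainder $R$, for which no smoothness is assumed.

**A₂** For every $\varepsilon>0$ there are convex sets $C_n$ of finitely supported probability measures such that

$$
\limsup_n\Pr{}^*(P_n\notin C_n)\le\varepsilon,\qquad \limsup_n\sqrt n\sup_{Q\in C_n}|R(Q)|\le\varepsilon.
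$$

The next two lemmas control the two kinds of term over the whole ball.

**Lemma 2.2.** *Under A₁ there is a deterministic sequence $b_n\to0$ such that, for every $r$,*

$$
\sup_{w\in\mathcal E_n(r)}|S(Q_w)-S(P)-b_n-Q_w\psi|=o_P(n^{-1/2}).
$$

*If $\omega(t)=o(\sqrt t)$, then $b_n=o(n^{-1/2})$.*

**Lemma 2.3.** *Let $r\ge1$ and $m=\lfloor n/(8+8r)\rfloor$. There is a constant $K$, depending only on $r$, such that for all $n\ge K$, every law $P$ and every convex set $C$ of finitely supported probability measures,*

$$
\Pr{}^*\big(Q_w\notin C\text{ for some }w\in\mathcal E_n(r)\big)\le K\Pr{}^*(P_m\notin C).
$$

**Theorem 2.1.** *Let $T=S+R$, where $S$ satisfies A₁, $R$ satisfies A₂ and $R(P)=0$. Assume that $\Sigma=P\psi\psi'$ is non-singular. With $b_n$ as in Lemma 2.2, put*

$$
Z_n=\sqrt n\,\Sigma^{-1/2}P_n\psi,\qquad \beta_n=\sqrt n\,\Sigma^{-1/2}b_n,
$$

*and let $Z\sim N(0,I_q)$. Then the following hold for every $c>0$.*

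(i) *The Hausdorff distance between $\sqrt n\,\Sigma^{-1/2}(\mathfrak R_n(c)-\theta)$ and the closed ball with centre $Z_n+\beta_n$ and radius $\sqrt c$ tends to 0 in probability.*

(ii) *We have*

$$
\Pr\big(\theta\in\operatorname{conv}\mathfrak R_n(c)\big)-\Pr(|Z+\beta_n|^2\le c)\to0.\tag{1}
$$

*If $R$ is continuous in the weights, the first event may be replaced by $\{\theta\in\mathfrak R_n(c)\}$ or by $\{\Lambda_n\le c\}$.*

(iii) *The following are equivalent:*

- *the coverage probability in (1) tends to $\Pr(\chi^2(q)\le c)$;*
- *$b_n=o(n^{-1/2})$;*
- *$\sqrt n(T(P_n)-\theta)$ converges in law to $N(0,\Sigma)$.*

(iv) *These conditions hold whenever $\omega(t)=o(\sqrt t)$.*

**Proof.** Fix $r\ge1$ and apply Lemma 2.3 to the set $C_m$ given by A₂. Since $n/m$ is bounded and $\varepsilon$ is arbitrary, we obtain $\sup_{\mathcal E_n(r)}|R(Q_w)|=o_P(n^{-1/2})$.

Put $\zeta=\Sigma^{-1/2}\psi$, $Y_n=Z_n+\beta_n$ and $\tau_n(w)=\sqrt n\,\Sigma^{-1/2}(T(Q_w)-\theta)$. Lemmas 2.1(a) and 2.2 give

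$$
\sup_{w\in\mathcal W_n(c)}\big|\tau_n(w)-Y_n-\sqrt n(Q_w-P_n)\zeta\big|=o_P(1).\tag{2}
$$

Fix $0<\eta<\sqrt c/3$. By (2) and Lemma 2.1, the following two statements hold with probability tending to one:

$$
|\tau_n(w)-Y_n|\le\sqrt c+\eta\quad\text{for all }w\in\mathcal W_n(c),\tag{3}
$$

$$
w(v)\in\mathcal W_n(c)\ \text{ and }\ |\tau_n(w(v))-Y_n-v|\le\eta\quad\text{for all }|v|\le\sqrt c-\eta.\tag{4}
$$

This proves (i).

Suppose that (3) and (4) hold. If $|Y_n|>\sqrt c+\eta$, then $\theta\notin\operatorname{conv}\mathfrak R_n(c)$ by (3). If $|Y_n|<\sqrt c-2\eta$, take $v=(\sqrt c-\eta)u$ in (4). This gives $u'\tau_n(w(v))>0$ for every unit vector $u$, so the separation theorem yields $\theta\in\operatorname{conv}\mathfrak R_n(c)$.

Every subsequence has a further subsequence along which $\beta_n$ converges or $|\beta_n|\to\infty$. Along it, (1) follows from the central limit theorem for $Z_n$, on letting $\eta\to0$.

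Now let $R$ be continuous in the weights. With probability tending to one, all the $w(v)$ in (4) have positive entries and satisfy $d(Q_{w(v)})<\delta$. The functional $S$ is continuous at such measures by A₁. Hence $e(v)=\tau_n(w(v))-Y_n-v$ is continuous in $v$.

If $|Y_n|<\sqrt c-2\eta$, the map $v\mapsto-Y_n-e(v)$ sends the ball of radius $\sqrt c-\eta$ into itself. By Brouwer's theorem it has a fixed point, at which $T(Q_{w(v)})=\theta$. Thus (1) holds for $\mathfrak R_n(c)$ itself. The statement for $\Lambda_n$ follows from

$$
\{\theta\in\mathfrak R_n(c)\}\subset\{\Lambda_n\le c\}\subset\{\theta\in\mathfrak R_n(c+\eta)\}.
$$

The probability $\Pr(|Z+\beta|^2\le c)$ is a continuous, strictly decreasing function of $|\beta|$. Also, (2) at $w=(1,\ldots,1)$ gives

$$
\sqrt n\,\Sigma^{-1/2}(T(P_n)-\theta)=Z_n+\beta_n+o_P(1).
$$

These two facts prove (iii). Part (iv) is the last assertion of Lemma 2.2. □

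**Remark 2.1.** The convex hull cannot be omitted without an assumption such as continuity. Consider the lower median, with $P$ having a positive continuous density. It is Hadamard differentiable, tangentially to the continuous functions, over the class of half-lines (van der Vaart 1998, Chapter 21). Yet $\mathfrak R_n(c)$ is a subset of the sample, so it contains $\theta$ with probability zero. The coverage statement in Theorem 2.1 of Bertail (2006) therefore needs one of the two qualifications made in (ii).

**Remark 2.2.** Under the hypotheses of the theorem, the region has the correct size and shape whatever the modulus $\omega$. Its coverage can fail only through the deterministic shift $b_n$, and it is never asymptotically conservative. The second condition in (iii) does not involve $c$, so validity at one level implies validity at all levels.

## 3. Sharpness and uniform validity

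### 3.1. The critical modulus

No larger concave modulus can be allowed in Theorem 2.1(iv).

**Proposition 3.1.** *Let $\omega_0$ be continuous, concave and non-decreasing on $[0,\infty)$, with $\omega_0(0)=0$. Put $\Omega(u)=\int_0^u\omega_0(s)\,ds$. Let $P$ be uniform on $\mathcal X=[-1,1]$, and define*

$$
T(Q)=\int x\,Q(dx)+\sum_x\Omega(Q\{x\}).
$$

*Then $T$ satisfies A₁ with a constant $H$, with $\omega\le\omega_0$ and with $\Sigma=1/3$. The coverage of $\mathfrak R_n(c)$ tends to the nominal level if and only if $\omega_0(t)=o(\sqrt t)$.*

**Proof.** Take $H=1+\omega_0(1)$ and $g_Q(x)=x+\omega_0(Q\{x\})$. Since $\omega_0$ is subadditive,

$$
|\Omega(u')-\Omega(u)-(u'-u)\omega_0(u)|\le|u'-u|\,\omega_0(|u'-u|).
$$

Summing over the atoms gives A₁ with $\omega\le\omega_0$.

Almost surely $T(P_n)=\int x\,dP_n+n\Omega(1/n)$, so we may take $b_n=n\Omega(1/n)$. By concavity this lies between $\omega_0(1/n)/2$ and $\omega_0(1/n)$. Now apply Theorem 2.1(iii). □

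For $\omega_0(t)=t^\gamma$ with $0<\gamma\le1$, the limiting coverage is nominal if $\gamma>1/2$. It equals $\Pr(|Z+2/\sqrt3|^2\le c)$ if $\gamma=1/2$, and it is zero if $\gamma<1/2$.

The obstruction below $1/2$ is not specific to empirical likelihood. For $0<\gamma<1/2$, the minimax quadratic risk for estimating $\sum_xP\{x\}^{1+\gamma}$ over all discrete laws is of order $(n\log n)^{-2\gamma}$ (Jiao *et al.* 2015).

### 3.2. Uniform validity for bounded gradients

When $H$ is constant and $\mathcal G=\{H\}$, we have $d\equiv0$, so A₁ is a global condition. The shift is then the ordinary bias, and the coverage statement can be made uniform in $P$.

**Corollary 3.1.** *Suppose that $T$ satisfies A₁ with a constant $H$ and $\mathcal G=\{H\}$.*

(a) *One may take $b_n=\mathrm E\,T(P_n)-\theta$. For large $n$ it satisfies $|b_n|\le2H\omega(2H/n)$.*

(b) *Suppose that the hypothesis holds at every $P$ in a family $\mathcal P_0$, with the same $H$ and with moduli bounded by a common non-decreasing function that is $o(\sqrt t)$. If the eigenvalues of $\Sigma$ are bounded away from zero over $\mathcal P_0$, then*

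$$
\sup_{P\in\mathcal P_0}\big|\Pr\big(T(P)\in\mathfrak R_n(c)\big)-\Pr(\chi^2(q)\le c)\big|\to0.
$$

The proof is given in Section 5.4.

## 4. Examples

The first example recovers the Hadamard differentiable case, with no entropy or envelope condition on the Donsker class.

**Example 1** *Hadamard differentiable functionals.* Let $\mathcal F$ be any $P$-Donsker class. Let $D_0$ be a closed linear subspace of $\ell^\infty(\mathcal F)$ that carries the Gaussian limit $G_P$. Suppose that $T$ is Hadamard differentiable at $P$ tangentially to $D_0$. As in Bertail (2006), the derivative $dT_P$ is assumed to be continuous and linear on a subspace containing $D_0$ and the differences $Q-P$. We also assume that $dT_P(Q-P)=Q\psi$, where $P\psi=0$ and $P\psi\psi'$ is finite and non-singular.

The functional $S(Q)=\theta+Q\psi$ satisfies A₁ with $H=1+|\psi|$ and $\omega=0$. We check A₂ for $R=T-S$.

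Given $\varepsilon>0$, choose a compact convex set $K_0\subset D_0$ with $\Pr(G_P\in K_0)\ge1-\varepsilon$. There is an $\eta>0$ such that $|R(P+th)|\le\varepsilon t$ whenever $P+th\in\mathcal Q$, $0<t<\eta$ and $\operatorname{dist}(h,K_0)<\eta$. Otherwise there would be violating sequences $t_k\to0$ and, by compactness, $h_k\to h\in K_0$, contradicting differentiability. Take

$$
C_n=\{Q\text{ finitely supported}:\operatorname{dist}(\sqrt n(Q-P),K_0)<\eta\}.
$$

These sets are convex, and the portmanteau theorem gives $\limsup_n\Pr^*(P_n\notin C_n)\le\varepsilon$. Theorem 2.1 therefore applies with $b_n=0$.

The next example shows that A₁ covers functionals that no choice of Donsker class can reach.

**Example 2** *Nested expectations.* Let $k:\mathcal X^2\to[-1,1]$ be measurable, and let $f:[-1,1]\to\mathbb R^q$ be continuously differentiable. Put

$$
k_Q(x)=\int k(x,y)\,Q(dy),\qquad T(Q)=\int f(k_Q(x))\,Q(dx).
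$$

Up to centring, the gradient is

$$
g_Q(x)=f(k_Q(x))+\int f'(k_Q(z))\,k(z,x)\,Q(dz).
$$

We have $\sup_x|k_{Q'}(x)-k_Q(x)|\le\|Q'-Q\|_H$. Taylor's formula thus gives A₁ with a constant $H$ and $\omega(t)=O(t+\omega_f(t))$, where $\omega_f$ is the modulus of continuity of $f'$.

The criterion in Theorem 2.1(iii) can be checked directly, even when $\omega_f$ is too large for (iv). Given $X_1$, the variable $\Delta=k_{P_n}(X_1)-k_P(X_1)$ has mean $O(1/n)$ and second moment $O(1/n)$, uniformly in $X_1$. Hence

$$
|\mathrm E\,T(P_n)-\theta|\le O(1/n)+\mathrm E\big[|\Delta|\,\omega_f(|\Delta|)\big]=o(n^{-1/2}).
$$

By Corollary 3.1(a), $\Lambda_n$ converges in law to $\chi^2(q)$ at every $P$ for which $\Sigma$ is non-singular.

We now show that, already for $f(s)=s$, such a functional need not be Hadamard differentiable over any Donsker class. Put $n_j=8^j$ and $N_j=4^{n_j^2}$. An observation is a triple $x=(j,u,v)$ generated as follows:

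- the type $j\ge1$ has probability $2^{-j}$;
- given $j$, the vector $u$ is uniform on $\{-1,1\}^{N_j}$;
- the number $v$ is independent of $(j,u)$ and uniform on $(0,1]$.

For $x'=(j',u',v')$, let $k(x,x')=u_{\lceil N_jv'\rceil}$. Then $\psi(x)$ is the average of the entries of $u$, so $\Sigma>0$.

Suppose that $T$ is Hadamard differentiable at $P$, tangentially to some linear subspace, over a Donsker class $\mathcal F$. Then $|T(Q)-\theta|=O(\|Q-P\|_{\mathcal F})$ as $\|Q-P\|_{\mathcal F}\to0$. Indeed, if the ratio tended to infinity along a sequence $Q_l$, the steps

$$
t_l=\min\{|T(Q_l)-\theta|,\ \|Q_l-P\|_{\mathcal F}^{1/2}+l^{-1}\}
$$

would contradict differentiability in the direction 0.

Take two independent samples of size $n=n_j$, with empirical measures $P_n$ and $P_n'$. Let $I$ be the set of indices $\lceil N_jv'\rceil$ determined by the second sample. In every observation of type $j$ in the first sample, set the entries of $u$ indexed by $I$ equal to 1. Call the new empirical measure $\tilde P_n$.

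Given the types, let $a\le n$ be the number of observations of type $j$ in the first sample, and let $I'$ be an independent copy of $I$. The likelihood ratio of the modified sample with respect to an unmodified one has second moment

$$
\mathrm E\,2^{a|I\cap I'|}\le1+2^{n^2}n^2/N_j\to1.
$$

The two laws therefore merge in total variation, and $\|\tilde P_n-P\|_{\mathcal F}=O_P(n^{-1/2})$. It follows that

$$
T\big(\tfrac12(\tilde P_n+P_n')\big)-T\big(\tfrac12(P_n+P_n')\big)=O_P(n^{-1/2}).\tag{5}
$$

However, the modification decreases no value of the kernel. The left-hand side of (5) is thus at least

$$
\frac1{4n^2}\sum_{i\text{ of type }j}\ \sum_{l=1}^n\{1-k(X_i,X_l')\}=\Big(\frac14+o_P(1)\Big)n^{-1/3}.
$$

Here we used that $a=(1+o_P(1))n^{2/3}$, and that each inner sum has mean $n$ and variance at most $2n$. This contradicts (5).

The third example is defined implicitly. Its gradient does not have to be computed in order to form the region.

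**Example 3** *Entropic transport plans.* Let $\nu$ be a probability measure on a measurable space $\mathcal Y$. Let $\kappa$ be a measurable cost on $\mathcal X\times\mathcal Y$ with $|\kappa|\le M$. Let $\pi_Q$ minimize $\pi\kappa+\mathrm{KL}(\pi\,|\,Q\otimes\nu)$ over the couplings of $Q$ and $\nu$. We consider $T(Q)=\pi_Qf$, where $f$ is bounded and measurable with values in $\mathbb R^q$.

González-Sanz and Hundrieser (2023) proved central limit theorems for such functionals. We verify A₁ by differentiating the fixed-point equation, in the spirit of Carlier and Laborde (2020).

For a bounded measurable function $b$ on $\mathcal Y$, put

$$
z_b(x)=\int e^{b(y)-\kappa(x,y)}\nu(dy),\qquad \Psi(b,Q)(y)=-\log\int \frac{e^{-\kappa(x,y)}}{z_b(x)}\,Q(dx).
$$

If $b=\Psi(b,Q)$ modulo constants, then $e^{b(y)-\kappa(x,y)}z_b(x)^{-1}Q(dx)\nu(dy)$ is a coupling of $Q$ and $\nu$. Because of the product form of its density, it equals $\pi_Q$ (Csiszár 1975).

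The derivative $\mathsf M=\partial_b\Psi$ is a Markov operator on $\mathcal Y$. Its first step draws $x$ from the law proportional to $e^{-\kappa(x,y)}z_b(x)^{-1}Q(dx)$. This law dominates $e^{-2M}$ times a probability measure that does not depend on $y$. Hence $\Psi(\cdot,Q)$ contracts the oscillation seminorm by the factor $1-e^{-2M}$.

It follows that there is a unique fixed point $b_Q$ modulo constants. Its oscillation is at most $2M$, so the normalization $\nu b_Q=0$ gives $|b_Q|\le2M$.

On the convex set of pairs $(b,Q)$ with $|b|\le2M$, the first two derivatives of $\Psi$ are bounded for the supremum and total variation norms. The contraction property shows first that $Q\mapsto b_Q$ is Lipschitz. Taylor's formula then gives, modulo constants,

$$
b_{Q'}-b_Q=\sum_{l\ge0}\mathsf M^l\,\partial_Q\Psi\,(Q'-Q)+O(\|Q'-Q\|_{TV}^2),
$$

uniformly in $Q$ and $Q'$. Each term is the integral of a bounded measurable kernel against $Q'-Q$. After centring, these kernels decrease geometrically.

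Finally, $T(Q)$ is a function of $(b_Q,Q)$ with bounded first and second derivatives. Thus A₁ holds with a constant $H$ and $\omega(t)=O(t)$, both independent of $P$. By Corollary 3.1, the region attains its nominal level uniformly over all laws for which the eigenvalues of $\Sigma$ are bounded below by a given positive number.

The last example uses A₂ at a rate slower than $n^{-1/2}$.

**Example 4** *Eigenvalues under weak moments.* Let $X$ be a random vector with $P|X|^2<\infty$. Let $T(Q)$ be the $j$th eigenvalue of $A_Q=Q(XX')$. Suppose that $\theta$ is a simple eigenvalue of $A_P$, with unit eigenvector $u$ and distance $\gamma>0$ to the other eigenvalues. Suppose also that $(u'X)^2$ has finite positive variance. The other entries of $A_{P_n}$ need not satisfy a central limit theorem.

Take $S(Q)=u'A_Qu$, which is linear. When $\|A_Q-A_P\|\le\gamma/4$, the Kato–Temple inequality (Kato 1949) gives

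$$
|T(Q)-S(Q)|\le2\gamma^{-1}|(A_Q-A_P)u|^2.
$$

By Hölder's inequality, $X(u'X)$ has a finite moment of order $4/3$. The Marcinkiewicz–Zygmund law then gives $|(A_{P_n}-A_P)u|=o(n^{-1/4})$ almost surely. Hence A₂ holds with the convex sets

$$
C_n=\big\{Q:\|A_Q-A_P\|\le\gamma/4,\ |(A_Q-A_P)u|^2\le\gamma\varepsilon/(2\sqrt n)\big\}.
$$

Eigenvalues are continuous in the weights, so $\Lambda_n$ converges in law to $\chi^2(1)$.

## 5. Technical details

### 5.1. Proof of Lemma 2.1

By convexity and the behaviour of $\varphi$ at 1, there is an $a>0$ with $\varphi(1+x)\ge a\min(x^2,|x|)$ for all $x\ge-1$. On $\mathcal W_n(c)$ we therefore have $|w_i-1|\le\max(1,c/a)$. This gives $\sum(w_i-1)^2\le(c/a)\max(1,c/a)$, which proves (a).

Square integrability implies

$$
n^{-1/2}\max_{i\le n}|\zeta(X_i)|\to0,\qquad P_n\zeta\to0,\qquad P_n\zeta\zeta'\to I_q\tag{6}
$$

in probability. Given $\eta>0$, choose $\rho>0$ such that $x^2\le(1+\eta)\varphi(1+x)$ for $|x|\le\rho$. For a unit vector $u$, split the sum $n^{-1/2}\sum(w_i-1)u'\zeta(X_i)$ into two parts.

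The terms with $|w_i-1|>\rho$ contribute at most $r^2\rho^{-1}n^{-1/2}\max_i|\zeta(X_i)|$. By the Cauchy–Schwarz inequality, the others contribute at most $\{(1+\eta)c\,P_n(u'\zeta)^2\}^{1/2}$. This proves (b).

Let $\hat\Sigma_n$ be the empirical covariance matrix of $\zeta$. Then $\sum(w_i(v)-1)^2=v'\hat\Sigma_nv$ and $\sqrt n(Q_{w(v)}-P_n)\zeta=\hat\Sigma_nv$. Part (c) follows from (6) and the expansion of $\varphi$. □

### 5.2. Proof of Lemma 2.2

Put $g_Q=0$ when $d(Q)>\delta$, and fix $t_0>0$ with $\omega(t_0)\le1$. The function $d$ is convex and 1-Lipschitz for $\|\cdot\|_H$. Moreover, $d(Q)\le\delta$ implies $QH\le PH+\delta$.

*Step 1: a law of large numbers.* Fix $A\in\mathcal Q$ and $t\in[0,1)$ with $t\|A-P\|_H\le\delta/2$. For $0\le j\le n$, define

$$
Q_j=(1-t)\Big\{P+\frac1n\sum_{i\le j}(\delta_{X_i}-P)\Big\}+tA\in\mathcal Q.
$$

For $j\ge1$, convexity gives $d(Q_j)\le(j/n)d(P_j)+\delta/2$. Since $d(P_j)\to0$ almost surely, we have $\max_{j\le n}(j/n)d(P_j)\to0$ almost surely. Hence, for large $n$, all the $Q_j$ satisfy $d(Q_j)\le\delta$.

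Put $H_j=H(X_j)+PH$. Then $\|Q_j-Q_{j-1}\|_H\le H_j/n$, and $\max_{j\le n}H_j/n\to0$ almost surely. Applying A₁ to each increment gives, almost surely for large $n$,

$$
S(Q_n)-S(Q_0)=\frac{1-t}{n}\sum_{j=1}^ng_{Q_{j-1}}(X_j)+e_n,\qquad |e_n|\le\frac1n\sum_{j=1}^nH_j\,\omega(H_j/n).\tag{7}
$$

Since $Pg_Q=0$, the first term is a sum of martingale differences, with second moment at most $PH^2/n$. Also $e_n\to0$ almost surely. Therefore

$$
S((1-t)P_n+tA)\to S((1-t)P+tA)\quad\text{in probability}.\tag{8}
$$

The same proof works conditionally on $X_1=y$, for every $y$. The term $j=1$ is then bounded by $H(y)/n$, and the martingale starts at $j=2$.

*Step 2: convergence of the gradient.* Fix $x$, and put $L=H(x)+2PH+\delta$. If $d(Q)\le\delta$, both $\|\delta_x-Q\|_H$ and $\|P-Q\|_H$ are at most $L$. Two applications of A₁ give

$$
\left|g_Q(x)-\frac{S((1-t)Q+t\delta_x)-S((1-t)Q+tP)}{t}\right|\le2L\,\omega(tL).\tag{9}
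$$

Use (9) at $Q=P_n$ and at $Q=P$, and use (8) with $A=\delta_x$ and with $A=P$. Letting $n\to\infty$ and then $t\to0$ shows that

$$
\gamma_n(x):=g_{P_n}(x)-\psi(x)\to0
$$

in probability, both unconditionally and conditionally on $X_1=x$. Let $X_1'$ be an independent copy of $X_1$. Since $|\gamma_n|\le2H$, dominated convergence yields

$$
\mathrm E|\gamma_n(X_1)|^2+\mathrm E|\gamma_n(X_1')|^2\to0.\tag{10}
$$

By symmetry, $\mathrm E\,P_n|\gamma_n|^2=\mathrm E|\gamma_n(X_1)|^2\to0$.

*Step 3: linearization over the ball.* For $w\in\mathcal E_n(r)$, the Cauchy–Schwarz inequality gives

$$
\|Q_w-P_n\|_H\le s_n:=r(P_nH^2/n)^{1/2}=O_P(n^{-1/2}).
$$

On the event $\{d(P_n)\le\delta\}$, we therefore have

$$
|S(Q_w)-S(P_n)-(Q_w-P_n)\psi|\le r(P_n|\gamma_n|^2/n)^{1/2}+s_n\omega(s_n).\tag{11}
$$

The right-hand side does not depend on $w$ and is $o_P(n^{-1/2})$.

*Step 4: the centre of the ball.* We argue one coordinate at a time. Put

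$$
D_n=\sqrt n\,\{S(P_n)-S(P)-P_n\psi\},
$$

and let $m_n$ be a median of $D_n$. Let $\ell(s)=\max(-1,\min(s,1))$. Let $\chi$ equal 1 on $[0,\delta/2]$, equal 0 on $[\delta,\infty)$, and be linear in between. Define

$$
V=\chi(d(P_n))\,\ell(D_n-m_n).
$$

Let $D_n'$ and $V'$ be obtained by replacing $X_1$ with $X_1'$. This replacement moves $P_n$ by at most $Y/n$ in $\|\cdot\|_H$, where $Y=H(X_1)+H(X_1')$. On $\{d(P_n)\le\delta\}$, hypothesis A₁ gives

$$
\sqrt n\,|D_n-D_n'|\le|\gamma_n(X_1)|+|\gamma_n(X_1')|+Y\omega(Y/n).\tag{12}
$$

The function $\ell$ is 1-Lipschitz and bounded by 1, and $\chi$ is $(2/\delta)$-Lipschitz. It follows that, everywhere,

$$
\sqrt n\,|V-V'|\le|\gamma_n(X_1)|+|\gamma_n(X_1')|+Y\omega(Y/n)\mathbb I_{\{Y\le nt_0\}}+2\sqrt n\,\mathbb I_{\{Y>nt_0\}}+\frac{2Y}{\delta\sqrt n}.
$$

Every term tends to 0 in $L^2$. This follows from (10) for the first two and from dominated convergence for the third. The last two have second moments $O(1/n)$ because $\mathrm EY^2<\infty$.

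For a symmetric function $V$ of an i.i.d. sample, the inequality of Efron and Stein (1981) states that $\operatorname{var}V\le(n/2)\,\mathrm E(V-V')^2$. Hence $V-\mathrm EV\to0$ in probability.

With probability tending to one, $V$ equals $\ell(D_n-m_n)$, which has median zero. Thus $\mathrm EV\to0$, and so $D_n-m_n\to0$ in probability.

Put $b_n=m_n/\sqrt n$. Together with (11), this proves the expansion in the lemma. Taking $t=0$ in (8) shows that $b_n\to0$.

*Step 5: the bias.* Suppose that $\omega(t)=o(\sqrt t)$, and take $t=0$ in (7). Since $PH^{3/2}<\infty$,

$$
\sqrt n\,|e_n|\le\Big(\sup_{0<s\le\max_jH_j/n}\frac{\omega(s)}{\sqrt s}\Big)\frac1n\sum_{j=1}^nH_j^{3/2}\to0\quad\text{almost surely}.
$$

Consequently, the variable

$$
M_n=n^{-1/2}\sum_{j=1}^n(g_{Q_{j-1}}-\psi)(X_j)
$$

satisfies $M_n=\sqrt n\,b_n+o_P(1)$. It has mean zero and second moment at most $4PH^2$. Hence $\sqrt n\,b_n$ is bounded, and $M_n-\sqrt n\,b_n$ is uniformly integrable. Taking expectations gives $\sqrt n\,b_n\to0$. □

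### 5.3. Proof of Lemma 2.3

We use the standard fourth-moment bound

$$
\mathrm EU=0\ \text{ and }\ \mathrm EU^4\le B(\mathrm EU^2)^2\quad\Longrightarrow\quad\Pr(U\ge0)\ge\frac1{4B}\qquad(B\ge1).\tag{13}
$$

It follows from $(\mathrm EU^2)^3\le(\mathrm E|U|)^2\,\mathrm EU^4$ and $(\mathrm E|U|)^2=4(\mathrm EU_+)^2\le4\,\mathrm EU^2\Pr(U\ge0)$.

Put $p=1/(2+2r)$, so that $m=\lfloor pn/4\rfloor$. We first prove the following claim.

*For $n$ larger than a constant depending only on $r$, if $w\in\mathcal E_n(r)$ and $a\in\mathbb R^n$ satisfy $\sum w_ia_i=0$, then a proportion at least $1/K$ of the $m$-subsets $I$ of $\{1,\ldots,n\}$ satisfy $\sum_{i\in I}a_i\ge0$.*

The set $J=\{i:w_i<1/2\}$ has at most $4r^2$ elements. Under a law $\nu$, let $\xi_1,\ldots,\xi_n$ be independent Bernoulli variables with means

$$
\pi_i=pw_i\quad(i\notin J),\qquad \pi_i=\mathbb I_{\{a_i>0\}}\quad(i\in J).
$$

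Since $pw_i\le1/2$ for all $i$, we have $\sum\pi_ia_i\ge p\sum w_ia_i=0$. For $i\notin J$, the variance $\sigma_i^2$ of $\xi_i$ is at least $p/4$. Thus $U=\sum_{i\notin J}(\xi_i-\pi_i)a_i$ satisfies

$$
\mathrm EU^4\le3(\mathrm EU^2)^2+\sum_{i\notin J}a_i^4\sigma_i^2\le(3+4/p)(\mathrm EU^2)^2.
$$

By (13), the event $E=\{\sum\xi_ia_i\ge0\}$ has $\nu(E)\ge1/(12+16/p)$.

Under a second law $\mu$, let the $\xi_i$ be i.i.d. Bernoulli with mean $p$. Then

$$
\int\Big(\frac{d\nu}{d\mu}\Big)^2d\mu=\prod_{i=1}^n\Big(1+\frac{(\pi_i-p)^2}{p(1-p)}\Big)\le e^{r^2}p^{-4r^2}.
$$

The Cauchy–Schwarz inequality gives

$$
\mu(E)\ge c_r:=e^{-r^2}p^{4r^2}(12+16/p)^{-2}.
$$

Let $N=\sum\xi_i$. Chebyshev's inequality gives $\mu(N<2m)\le4/(pn)$. For $n\ge8/(pc_r)$, we therefore have $\mu(E\cap\{N\ge2m\})\ge c_r/2$, and also $m\ge pn/8$.

Given $\xi$ with $N\ge2m$, choose a uniform $m$-subset $I$ of $\{i:\xi_i=1\}$. Let $\bar a$ be the mean of the $N$ selected numbers $a_i$, and let $s^2$ be their mean squared deviation. Their fourth central moment is at most $Ns^4$. The centred variable $U'=\sum_{i\in I}(a_i-\bar a)$ has variance

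$$
ms^2\frac{N-m}{N-1}\ge\frac{ms^2}2.
$$

By Hoeffding (1963, Theorem 4), the mean of a continuous convex function of a sample sum is no larger without replacement than with replacement. Hence

$$
\mathrm EU'^4\le mNs^4+3m^2s^4\le4(3+8/p)(\mathrm EU'^2)^2.
$$

On $E$ we have $\bar a\ge0$. By (13), $\sum_{i\in I}a_i\ge0$ then has conditional probability at least $1/\{16(3+8/p)\}$.

Under $\mu$, conditionally on $N\ge2m$, the set $I$ is uniform among all $m$-subsets of $\{1,\ldots,n\}$. The claim follows with $K=32(3+8/p)/c_r$, which exceeds $8/(pc_r)$.

Now fix the data, and suppose that $Q_w\notin C$ for some $w\in\mathcal E_n(r)$. Write $P_I=m^{-1}\sum_{i\in I}\delta_{X_i}$. Since $C$ is convex, the vector $w/n$ lies outside the polytope spanned by the vectors $\mathbb I_I/m$ with $P_I\in C$.

Separate it strictly from this polytope, and subtract a constant from the separating vector. We obtain $a$ with $\sum w_ia_i=0$ and with $\sum_{i\in I}a_i<0$ whenever $P_I\in C$. If the polytope is empty, take $a=0$. The claim now yields

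$$
\mathbb I\{Q_w\notin C\text{ for some }w\in\mathcal E_n(r)\}\le K\binom nm^{-1}\sum_{|I|=m}\mathbb I\{P_I\notin C\}.
$$

Each $(X_i)_{i\in I}$ is an i.i.d. sample of size $m$ from $P$. Bounding each indicator on the right by a measurable cover and taking expectations completes the proof. □

### 5.4. Proof of Corollary 3.1

Here $d\equiv0$, and we may take $\delta=1$. For $n\ge2H/t_0$, equation (7) holds everywhere, with $|e_n|\le2H\omega(2H/n)$. Taking expectations at $t=0$ gives the bound on $\mathrm E\,T(P_n)-\theta$.

Inequality (12) also holds everywhere. By (10) and the Efron–Stein inequality, each coordinate of $D_n$ has variance tending to zero. Its median may therefore be replaced by its mean, which proves (a).

For (b), let $\omega$ denote the common bound on the moduli, and let $P\in\mathcal P_0$ vary with $n$. In Step 1, with or without conditioning on $X_1$,

$$
\mathrm E|S(Q_n)-S(Q_0)|\le\varepsilon_n:=Hn^{-1/2}+Hn^{-1}+2H\omega(2H/n).
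$$

With $L=3H+1$, inequality (9) gives

$$
\mathrm E|\gamma_n(x)|\le4L\omega(tL)+2\varepsilon_n/t
$$

for every sufficiently small $t$. This holds for all $x$ and $P$, again with or without conditioning on $X_1$. Since $|\gamma_n|\le2H$, the convergence (10) is uniform in $P$.

By (11), (12) and part (a), the expansion of Lemma 2.2 holds along the sequence, with $b_n=o(n^{-1/2})$. The functions $\zeta=\Sigma^{-1/2}\psi$ are uniformly bounded. Thus (6) holds by Chebyshev's inequality, and $Z_n$ converges in law to $N(0,I_q)$ by Lindeberg's theorem.

These are the only probabilistic facts used in Lemma 2.1 and in the proof of Theorem 2.1(ii) when $R=0$. The coverage therefore converges along every sequence in $\mathcal P_0$, which proves (b). □
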